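# The communication complexity of inner product filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inner product filter for unit vectors $x,y\in\mathbb R^d$ must tell $\langle x,y\rangle\ge\alpha$ from $\langle x,y\rangle\le\beta$. Pagh and Sivertsen determined, up to an additive $O(d)$, how many bits about one vector a deterministic filter needs. We ask whether the holders of the two vectors can do better by talking back and forth, and show that they cannot. For fixed $0\le\beta<\alpha<1$ and any number of rounds, the optimal total communication is
$$d\log_2\frac1{\sin(\Theta/2)}\pm o(d),\qquad \Theta=\arccos\beta-\arccos\alpha .$$
We also find the exact rates of randomized filters that may err in only one direction. In particular, a filter without false negatives needs $d\log_2\frac{1-\alpha\beta}{\alpha-\beta}\pm o(d)$ bits. In every case a single message is asymptotically optimal. The lower bounds rest on an extension of the Blaschke–Santaló inequality to dependent pairs of vectors.

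## 1 Introduction

A similarity join on high-dimensional data spends much of its effort on candidate pairs that turn out not to match. Moving whole vectors just to discard them is wasteful, so it pays to run a cheap *filter* first. The filter must keep every pair with inner product at least $\alpha$, and it should discard the pairs with inner product at most $\beta$.

Pagh and Sivertsen [18] studied deterministic filters that encode each vector separately. They showed that the best encoding has length $d\log_2\frac{\sqrt{1-\beta}}{\alpha-\beta}\pm O(d)$. Their lower bound allows one of the two vectors to be known exactly.

**Filters that talk back.** When the two vectors are stored on different machines, nothing forces the filter to consist of one message. The receiver could inspect a coarse description, reply with something about its own vector, and ask only for the details that still matter. The lower bound of [18] does not cover such a dialogue, because it chooses $y$ after all communication about $x$ is over.

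**Why a dialogue might help.** Suppose the parties exchange approximations $x',y'$ with errors $\delta_1,\delta_2$, followed by the numbers $\langle x,y'\rangle$ and $\langle x',y\rangle$. The only unknown part of $\langle x,y\rangle$ is then $\langle x-x',y-y'\rangle$, which is at most the *product* $\delta_1\delta_2$.

Answers also have short certificates. A point at angle less than $\frac12\arccos\beta$ from both vectors proves that $\langle x,y\rangle>\beta$. For a pair with inner product $\alpha$, a random point does this with probability $\big(\frac{\alpha-\beta}{1+\alpha}\big)^{d/2+o(d)}$. Rejections are certified in the same way after negating $y$. So for small gaps, certificates are about half as long as encodings, and arguments based on fooling sets or rectangle size cannot exclude a saving of a factor 2.

### 1.1 Our results

Fix $0\le\beta<\alpha<1$, and write $a=\arccos\alpha$, $b=\arccos\beta$ and $\Theta=b-a$. All asymptotics are for $d\to\infty$. Alice holds $x\in\mathbb S^{d-1}$ and Bob holds $y\in\mathbb S^{d-1}$. The pair is *close* if $\langle x,y\rangle\ge\alpha$ and *far* if $\langle x,y\rangle\le\beta$.

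**Definition 1.** A *protocol of length $\ell$* is a binary tree of depth $\ell$. At each internal node a specified player sends a bit, which is a Borel function of that player's vector. Each leaf accepts or rejects.

- A *deterministic filter* is a protocol that accepts all close pairs and rejects all far pairs.
- A *filter without false negatives* is a protocol chosen with shared randomness. It always accepts all close pairs, and it rejects each far pair with probability at least $1/2$.
- A *filter without false positives* is defined likewise. It always rejects all far pairs, and it accepts each close pair with probability at least $1/2$.

**Theorem 2.** *The minimum length of a deterministic filter is $d\log_2\frac1{\sin(\Theta/2)}\pm o(d)$.*

We have $1/\sin(\Theta/2)=2\sin\frac{a+b}2/(\alpha-\beta)$, which is within a constant factor of $\sqrt{1-\beta}/(\alpha-\beta)$. For fixed thresholds, Theorem 2 therefore extends the lower bound of [18] to arbitrary interaction and identifies its linear term.

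A join can tolerate false positives, since the surviving pairs are checked exactly. The next theorem says how much this freedom is worth.

**Theorem 3.** *The minimum length of a filter without false negatives is*
$$d\log_2\frac{1-\alpha\beta}{\alpha-\beta}\pm o(d).$$
*The minimum length of a filter without false positives is*
$$\frac d2\log_2\Big(1+\frac{1-\beta^2}{(\alpha-\beta)^2}\Big)\pm o(d).$$

All three bounds are attained by one message from Alice, after which Bob announces the answer. The table evaluates the formulas in bits per dimension.

| $\alpha$ | $\beta$ | deterministic | no false positives | no false negatives |
|---|---|---|---|---|
| 0.5 | 0 | 1.95 | 1.16 | 1.00 |
| 0.9 | 0.8 | 3.38 | 2.60 | 1.49 |
| 0.99 | 0.98 | 5.09 | 4.32 | 1.58 |

For $\alpha=1-\varepsilon$ and $\beta=1-2\varepsilon$, the first two rates grow like $\frac12\log_2(1/\varepsilon)$, while the third stays below $\log_23$.

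Our main tool concerns the distributions obtained by conditioning correlated Gaussian vectors on a transcript. A *$\kappa$-plan* is a probability density on $\mathbb R^d\times\mathbb R^d$ of the form
$$P(x,y)=f(x)g(y)e^{\kappa\langle x,y\rangle}.$$
For $(X,Y)\sim P$, with $h$ denoting differential entropy in nats, put
$$u(P)=h(X\mid Y)+h(Y\mid X)-d\ln(2\pi e).$$
We call $p=e^{-u(P)/d}$ the *precision* of $P$. A *coupling for $P$* is any distribution with the same two marginals.

**Theorem 4.** *Let $\kappa\in\mathbb R$, and let $P$ be a $\kappa$-plan in which $f$ and $g$ are bounded and have bounded support. Then $p>|\kappa|$. Moreover, with $Q$ ranging over the couplings for $P$,*
$$\sup_Q\mathbb E_Q\langle X,Y\rangle\ge\mathbb E_P\langle X,Y\rangle+\frac d{p+\kappa},\qquad \inf_Q\mathbb E_Q\langle X,Y\rangle\le\mathbb E_P\langle X,Y\rangle-\frac d{p-\kappa}.$$

Informally, until the players have learned enough about each other's vectors, their inputs can be re-paired so that the inner product moves substantially while the transcript stays the same.

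For Theorem 2 we stop the protocol just before the players have learned enough to answer. We then re-pair the inputs so that many pairs become close, and show that too few bits remain to accept them all.

## 2 Further related work

**One-message filters.** Alon and Klartag [1] study the compression of inner products with additive error. For one message, the constant in Theorem 2 follows from classical geometry. The argument of [18] shows that vectors sharing a message have angular diameter at most $\Theta$, and the spherical isodiametric inequality then applies. Our contribution is the lower bound with interaction.

Ingber, Courtade and Weissman [14] found the one-message rate for similarity queries without false negatives on independent Gaussian vectors. Their result corresponds to the value $\log_2(1/\alpha)$ that Theorem 3 gives at $\beta=0$. Goswami et al. [12] study filters without false negatives for sets in Hamming space.

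**Communication complexity.** If errors in both directions are allowed, then $O((\alpha-\beta)^{-2})$ bits suffice regardless of $d$ [15]. Chakrabarti and Regev [6] prove the matching lower bound for thresholds near zero, and Andoni, Błasiok and Filtser [2] treat other norms. Hadar et al. [13] show that interaction does not help in estimating a small correlation.

Deterministic $\Omega(d)$ bounds are known for promise versions of Hamming distance [5]. We are not aware of an earlier interactive lower bound of order $d\log\frac1{\alpha-\beta}$ for our problem. From information complexity [3, 4] we borrow internal and external information, and the device of conditioning on a prefix of one input and a suffix of the other.

**Blaschke–Santaló inequalities.** The case $\kappa=0$ of Theorem 4 is equivalent to Fathi's symmetrized Talagrand inequality [11], an entropic form of the Blaschke–Santaló inequality. Lemma 6 below is an entropic counterpart of the Laplace transform inequality of Nakamura and Tsuji [17], which was extended to non-even functions in [7].

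Our coupling is related to the time-reversal coupling of Courtade, Fathi and Mikulincer [8]. Reducing to Gaussians by rotating independent copies is a familiar method, used in this context by Courtade and Wang [9]. The case $\kappa\ne0$ of Theorem 4 appears to be new. For $\kappa>0$, the $\kappa$-plans are the optimizers of entropic optimal transport, so the theorem bounds their suboptimality from below. Malamut and Sylvestre [16] study this suboptimality as $\kappa\to\infty$.

## 3 Upper bound

The constructions combine spherical codes, as in [14], with Wyner–Ziv binning [20]. We use two standard facts for fixed $r\in(0,\pi/2)$. A cap of angular radius $r$ has normalized measure $\sigma(r)=(\sin r)^de^{o(d)}$, and $(\sin r)^{-d}e^{o(d)}$ such caps suffice to cover the sphere [19].

**Deterministic filters.** Fix $r<\Theta/2$ and such a covering. Alice names the center $z$ of a cap containing $x$. Bob accepts if $\angle(z,y)\le(a+b)/2$. The triangle inequality gives correctness, and letting $r\uparrow\Theta/2$ gives the upper bound in Theorem 2.

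**Random codes.** For the other two filters, the players share $M=\lceil d/\sigma(r)\rceil$ independent uniform points of the sphere. Alice selects the first point $z$ within angle $r$ of $x$. With probability at most $e^{-d}$ there is none. She then says so, and the players give the answer that is allowed to be wrong.

The selected point is uniform in the cap around $x$. Thus $z=x\cos\phi+w\sin\phi$, where $\phi\to r$ in probability and $w$ is a uniform unit vector orthogonal to $x$. Uniformly in $x$ and $y$, with probability $1-o(1)$,
$$\langle z,y\rangle=\langle x,y\rangle\cos r+o(1).\tag{1}$$

**No false positives.** Fix $r$ with $\tan r<(\alpha-\beta)/\sin b$. Equivalently, $\alpha\cos r>\cos(b-r)$, and this forces $r<b/2$. Alice sends the index of $z$, and Bob accepts if $\angle(z,y)<b-r$. A far pair is never accepted. By (1), a close pair is accepted with probability $1-o(1)$. The rate is $\frac12\log_2(1+\cot^2r)$, which tends to the claimed value as $r$ increases to its limit.

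**No false negatives.** Fix $r$ with $\tan r<(\alpha-\beta)/\sin a$. Equivalently, $\beta\cos r<\cos(a+r)$, and this forces $a+r<\pi/2$. Give the $M$ points independent shared random labels of $\lceil\log_2(dM\sigma(a+r))\rceil$ bits. Alice sends the label of $z$. Bob accepts if some point with this label lies within angle $a+r$ of $y$.

A close pair is always accepted. For a far pair, (1) shows that $z$ itself causes acceptance with probability $o(1)$. The expected number of other points that cause acceptance is at most $1/d$. The rate is $\log_2\frac{\sin(a+r)}{\sin r}$, and as $r$ increases to its limit,
$$\frac{\sin(a+r)}{\sin r}=\alpha+\sin a\cot r\ \longrightarrow\ \alpha+\frac{1-\alpha^2}{\alpha-\beta}=\frac{1-\alpha\beta}{\alpha-\beta}.$$

## 4 Lower bound

We write $D$ for relative entropy and $I$ for mutual information, both in nats, and use their standard properties [10].

### 4.1 Preliminaries

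We prove Theorem 4 together with a variant that charges for mutual information. Throughout this subsection we are in one of two cases:

- (A) $\theta=0$ and $\kappa$ is arbitrary;
- (B) $\theta>0$ and $\kappa=0$.

For a $\kappa$-plan $P$ and a coupling $Q$ for $P$, let
$$\Gamma(P,Q)=\mathbb E_Q\langle X,Y\rangle-\mathbb E_P\langle X,Y\rangle-\theta D(Q\|P),\qquad\Gamma(P)=\sup_Q\Gamma(P,Q).$$
In case (A) the last term is omitted. In case (B), $P$ is a product, so $D(Q\|P)=I_Q(X;Y)$.

**Lemma 5.** *Let $P,P'$ be $\kappa$-plans bounded by $Ce^{-\|z\|^2/C}$, where $z=(x,y)$, and suppose $\|P-P'\|_1\le\xi$. Then $|u(P)-u(P')|=O(\xi^{3/4})$. Every coupling $Q$ for $P$ yields an explicit coupling $Q'$ for $P'$ with*
$$\Gamma(P',Q')\ge\Gamma(P,Q)-O(\xi^{3/4}).$$
*The implied constants depend only on $C$ and the dimension.*

*Proof.* The function $t\ln t$ is Hölder continuous with exponent $7/8$ on $[0,C]$. Hence
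$$|P\ln P-P'\ln P'|=O\big(|P-P'|^{3/4}e^{-\|z\|^2/(8C)}\big).$$
By Hölder's inequality the joint entropies differ by $O(\xi^{3/4})$. The same argument applies to the marginals. This proves the first claim, since $h(X|Y)+h(Y|X)=2h(X,Y)-h(X)-h(Y)$.

To obtain $Q'$, draw $(X,Y)\sim Q$. Keep $X$ with probability $\min\{1,P'_X(X)/P_X(X)\}$, and otherwise resample it from the density proportional to $(P'_X-P_X)_+$. Treat $Y$ likewise, with independent randomness. The result is a coupling for $P'$, and mutual information has not increased.

The pair changes with probability at most $\xi$, and all marginals have bounded eighth moments. By Hölder's inequality, the expected inner products under $Q$ and $Q'$ differ by $O(\xi^{3/4})$. So do those under $P$ and $P'$. ∎

**Lemma 6.** *In case (B), let $P$ be as in Theorem 4. For every $q\in[0,1)$,*
$$\Gamma(P)\ge d\Big(\frac qp+\frac\theta2\ln(1-q^2)\Big).$$

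*Proof of Theorem 4 and Lemma 6.* We spread $P$ over many coordinates, so that each looks Gaussian, and then couple the coordinates one at a time.

*Step 1: Gaussian plans in dimension one.* Such a plan has inverse covariance matrix $\begin{pmatrix}p_1&-\kappa\\-\kappa&p_2\end{pmatrix}$ and precision $p=\sqrt{p_1p_2}>|\kappa|$. Its covariance is $\kappa/(p^2-\kappa^2)$, and its standard deviations have product $p/(p^2-\kappa^2)$.

A coupling with correlation coefficient $q$ has mutual information at least $-\frac12\ln(1-q^2)$, with equality if it is Gaussian. Therefore $\Gamma$ is attained by a Gaussian coupling and equals $F(u)$, where
$$F(u)=\frac1{e^{-u}+\kappa}\ \text{ in case (A)},\qquad F(u)=\max_{0\le q<1}\Big(qe^u+\frac\theta2\ln(1-q^2)\Big)\ \text{ in case (B)}.$$
Both functions are increasing and convex on $\{u:e^{-u}>|\kappa|\}$. In case (A), $F''=p(p-\kappa)/(p+\kappa)^3>0$. In case (B), $F$ is a maximum of convex functions.

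Fix $p_0>|\kappa|$, and let $G$ be the centered Gaussian plan with $p_1=p_2=p_0$. Let $\lambda_0+\lambda_1u$ be a supporting line of $F$ at $u(G)$. We will prove
$$\Gamma(P)\ge\lambda_0d+\lambda_1u(P).\tag{2}$$

*Step 2: Spreading.* Redefine $f$ and $g$ so that $P=f(x)g(y)G^{\otimes d}(x,y)$. Convolve each with a narrow Gaussian, add a small positive constant, and renormalize. By Lemma 5, it suffices to prove (2) for such approximations. We may thus assume that $f$ and $g$ lie between positive constants and have bounded derivatives up to order three.

For an integer $n$, let $N=nd$ and define a $\kappa$-plan in dimension $N$ by
$$P_n=f\Big(\frac{x^1+\dots+x^n}{\sqrt n}\Big)\,g\Big(\frac{y^1+\dots+y^n}{\sqrt n}\Big)\,G^{\otimes N},\qquad x^i,y^i\in\mathbb R^d.$$
It arises from $P\otimes G^{\otimes(N-d)}$ by applying the same orthogonal map to both vectors, which preserves $u$ and $\Gamma$. A coupling for a product projects to couplings for its factors. Its relative entropy with respect to the product is at least the sum of the relative entropies of these projections. Hence
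$$u(P_n)=u(P)+(N-d)u(G),\qquad\Gamma(P_n)\le\Gamma(P)+(N-d)\Gamma(G).\tag{3}$$

*Step 3: Single coordinates.* Let $(X,Y)\sim P_n$, and number the scalar coordinates $1,\dots,N$. Let $P^k$ be the conditional law of $(X_k,Y_k)$ given $(X_{<k},Y_{>k})$. The integrals over $x_{>k}$ and over $y_{<k}$ factor, so
$$P^k(x,y)\propto\varphi(x/\sqrt n)\,\psi(y/\sqrt n)\,G(x,y).$$
Here $\varphi$ and $\psi$ are averages of restrictions of $f$ and $g$ to axis-parallel lines. Thus $\ln\varphi$, $\ln\psi$ and their first three derivatives are bounded, uniformly in $n$, $k$ and the conditioning.

Replace $\ln\varphi$ and $\ln\psi$ by their second-order Taylor polynomials at $0$. This changes the unnormalized density at $z=(x,y)$ by at most
$$O(n^{-3/2})\,\|z\|^3\,e^{O(1+\|z\|^2/n)}\,G(z).$$
For large $n$ we therefore obtain a Gaussian $\kappa$-plan at $L^1$ distance $O(n^{-3/2})$ from $P^k$. Both plans satisfy the hypothesis of Lemma 5 with a uniform constant $C$.

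Apply Lemma 5 to the optimal Gaussian coupling from Step 1. This gives a coupling $Q^k$ for $P^k$, depending measurably on the conditioning, with
$$\Gamma(P^k,Q^k)\ge\lambda_0+\lambda_1u(P^k)-O(n^{-9/8}).\tag{4}$$

*Step 4: Gluing.* Since $P_n$ is a $\kappa$-plan, the law of $Y_{\le k}$ given $(X,Y_{>k})$ does not depend on $X_{>k}$. Likewise, the law of $X_{\ge k}$ given $(Y,X_{<k})$ does not depend on $Y_{<k}$. Expand $h(X|Y)$ by the chain rule in increasing order of coordinates, and $h(Y|X)$ in decreasing order. This gives
$$u(P_n)=\sum_k\mathbb E\,u(P^k).\tag{5}$$
The same property shows that $P_n$ can be sampled by drawing $X$ and then drawing $Y_k\sim P^k(\cdot\mid X_k)$ for $k=N,\dots,1$.

Define $Q$ by this procedure, with $Q^k$ in place of $P^k$. We claim that $(X_{\le k},Y_{>k})$ has the same law under $Q$ as under $P_n$, for every $k$.

This holds for $k=N$. Suppose it holds for $k$. Given $(X_{<k},Y_{>k})$, the variable $X_k$ then has the first marginal of $P^k$, so $(X_k,Y_k)$ has law $Q^k$. In particular $Y_k$ has the second marginal of $P^k$, which proves the claim for $k-1$.

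At $k=0$ the claim shows that $Q$ is a coupling for $P_n$. Together with the chain rule for relative entropy, it also gives
$$\Gamma(P_n,Q)=\sum_k\mathbb E\,\Gamma(P^k,Q^k).$$
By (4) and (5),
$$\Gamma(P_n)\ge\lambda_0N+\lambda_1u(P_n)-O(dn^{-1/8}).$$
Substitute (3), use $\Gamma(G)=\lambda_0+\lambda_1u(G)$, and let $n\to\infty$. This proves (2).

*Step 5: Choosing $p_0$.* First we show $p>|\kappa|$. For $\kappa=0$ this holds because $u(P)$ is finite. Otherwise we may assume $\kappa<0$, since negating $Y$ negates $\kappa$ and preserves $p$. If $p\le|\kappa|$, then (2) gives $\Gamma(P)\ge d/(p_0-|\kappa|)$ for every $p_0>|\kappa|$. This is impossible, because $P$ has bounded support.

We may therefore take $p_0=p$, and (2) becomes $\Gamma(P)\ge dF(-\ln p)$. This is Lemma 6 in case (B) and the first inequality of Theorem 4 in case (A). The second inequality follows by negating $Y$. ∎

### 4.2 Rectangles

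Fix $\rho\in(-1,1)$ and put $\kappa=\rho/(1-\rho^2)$. Let $\gamma$ be the law of a pair $(X,Y)$ of standard Gaussian vectors whose coordinate pairs are independent and have correlation $\rho$. We also write $\gamma$ for its densities and conditional laws. All $o(1)$ terms below are uniform over rectangles and protocols.

Let $\tau=d^{-1/4}$ and $S=\{x:|\,\|x\|^2/d-1|\le\tau\}$. Then $\gamma(S\times S)=1-e^{-\Omega(\sqrt d)}$, and on $S\times S$ we have
$$\begin{aligned}-\tfrac1d\ln\gamma(x)&=\tfrac12\ln(2\pi e)+o(1),\\ -\tfrac1d\ln\gamma(x,y)&=\ln(2\pi e)+\tfrac12\ln(1-\rho^2)-\kappa\big(\tfrac1d\langle x,y\rangle-\rho\big)+o(1).\end{aligned}\tag{6}$$

We run protocols on $S\times S$ by normalizing the inputs, and "close" and "far" refer to the normalized vectors. The inputs reaching a node $v$ form a rectangle $A_v\times B_v$. Rectangles of measure zero are ignored.

For a rectangle $R=A\times B\subseteq S\times S$, let $\gamma_R$ be $\gamma$ conditioned on $R$, with expectation $\mathbb E_R$. Define
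$$J_R(x,y)=-\ln\gamma(B\mid x)-\ln\gamma(A\mid y),\qquad\operatorname{int}(R)=\tfrac1d\mathbb E_RJ_R,\qquad\operatorname{ext}(R)=-\tfrac1d\ln\gamma(R).$$
We call $R$

- *rejectable* if it contains no close pair, so that $\frac1d\langle x,y\rangle\le\alpha+\tau$ on $R$;
- *acceptable* if it contains no far pair, so that $\frac1d\langle x,y\rangle\ge\beta-\tau$ on $R$;
- *typical* if $|\frac1d\mathbb E_R\langle X,Y\rangle-\rho|\le2\tau$.

In any family of disjoint rectangles, the atypical ones have total measure $e^{-\Omega(\sqrt d)}$. Indeed, by Bernstein's inequality the variable $(|\frac1d\langle X,Y\rangle-\rho|-\tau)_+$ has mean $e^{-\Omega(\sqrt d)}$, while its conditional mean on an atypical rectangle exceeds $\tau$.

**Lemma 7.** *Let $R$ be typical. Then $\gamma_R$ is a $\kappa$-plan with precision $e^{\operatorname{int}(R)+o(1)}/(1-\rho^2)$. Furthermore:*

1. *If $\rho<\alpha$ and $R$ is rejectable, then $\operatorname{int}(R)\ge\ln\frac{1-\alpha\rho}{\alpha-\rho}-o(1)$.*
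2. *If $\rho>\beta$ and $R$ is acceptable, then $\operatorname{int}(R)\ge\ln\frac{1-\beta\rho}{\rho-\beta}-o(1)$.*

*Proof.* On $R$ we have $\gamma_R(x|y)=\gamma(x|y)/\gamma(A|y)$, and symmetrically. The formula for the precision $p$ follows from (6) and typicality.

In the first case, Theorem 4 gives $\alpha-\rho+3\tau\ge1/(p+\kappa)$. Hence
$$(1-\rho^2)p\ge\frac{1-\rho^2}{\alpha-\rho}-\rho-o(1)=\frac{1-\alpha\rho}{\alpha-\rho}-o(1).$$
In the second case it gives $\rho-\beta+3\tau\ge1/(p-\kappa)$, and the calculation is the same. ∎

For $\rho>\beta$, define angles $r$ and $m$ by
$$\tan r=\frac{\rho-\beta}{\sin b},\qquad m=b-r.$$
Then $0<r<m<\pi/2$ and $\rho=\cos m/\cos r$. Put
$$\iota=\ln\frac{\sin m}{\sin r}=\ln\frac{1-\beta\rho}{\rho-\beta},\qquad\chi=\ln\frac1{\sin r}.$$
We will use the identities
$$\iota-2\chi=\ln(\sin m\sin r),\qquad\iota-\ln\sin m=\chi.\tag{7}$$

The next lemma says that an acceptable rectangle with large sides has large probability under $\gamma$. It does not require typicality.

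**Lemma 8.** *Let $\rho>\beta$, and let $L$ be an acceptable rectangle. Let $\mu,\nu$ be bounded probability densities concentrated on its two sides, and put $s=e^{(h(\mu)+h(\nu))/d}/(2\pi e)$. If $s\ge\sin m\sin r$, then*
$$\tfrac1d\ln\gamma(L)\ge\ln s-\ln\sin m-o(1).$$

*Proof.* The product $P=\mu\otimes\nu$ is a $0$-plan with precision $1/s$. All couplings for $P$ are concentrated on $L$, so the second inequality of Theorem 4 gives
$$\tfrac1d\mathbb E_P\langle X,Y\rangle\ge\beta-\tau+s.$$
Apply Lemma 6 to $P$ with $q=\tan r/\tan m$ and $\theta=1/\kappa$, where still $\kappa=\rho/(1-\rho^2)>0$. We obtain a coupling $Q$ with
$$\tfrac1d\big(\kappa\,\mathbb E_Q\langle X,Y\rangle-I_Q(X;Y)\big)\ge\kappa\big(\beta+(1+q)s\big)+\tfrac12\ln(1-q^2)-o(1).$$
Since $\beta=\cos(m+r)$, direct calculation gives
$$\beta+(1+q)s\ge\beta+(1+q)\sin m\sin r=\rho,\qquad1-q^2=\frac{1-\rho^2}{\sin^2m}.$$
Finally, $D(Q\|\gamma_L)\ge0$ means that
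$$\ln\gamma(L)\ge h(\mu)+h(\nu)-I_Q(X;Y)+\mathbb E_Q\ln\gamma(X,Y).$$
Substituting (6) and the preceding bounds proves the lemma. ∎

### 4.3 One-sided error

*Proof of the lower bounds in Theorem 3.*

**No false negatives.** Fix $\rho\in(-1,\beta)$. A pair drawn from $\gamma$ is far with probability $1-o(1)$. We can therefore fix the shared randomness so that the union $U$ of the typical rejecting leaves has $\gamma(U)\ge1/4$. These leaves are rejectable.

Draw $(X,Y)$ from $\gamma$ conditioned on $U$, and let $V$ be the leaf reached. Every bit is determined by the earlier bits and the sender's vector. The chain rule therefore gives
$$H(V\mid X)+H(V\mid Y)\le\ell\ln2.$$
For a leaf $v$ in $U$ and $y\in B_v$, we have $\Pr[V=v\mid Y=y]=\gamma(A_v|y)/\gamma(U|y)$. Also $\mathbb E[1/\gamma(U|Y)]\le1/\gamma(U)\le4$. By Jensen's inequality,
$$\mathbb E[-\ln\gamma(A_V|Y)]=H(V\mid Y)+\mathbb E[-\ln\gamma(U|Y)]\le H(V\mid Y)+\ln4.$$
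Adding the symmetric bound gives $d\,\mathbb E\operatorname{int}(V)\le\ell\ln2+2\ln4$. Apply Lemma 7, and then let $\rho\uparrow\beta$.

**No false positives.** Fix $\rho\in(\alpha,1)$ and $\eta>0$. Fix the shared randomness so that the typical accepting leaves have total measure at least $1/4$. Each such leaf $L=A\times B$ is acceptable.

The first marginal of $\gamma_L$ is $\gamma(x)\gamma(B|x)/\gamma(L)$ on $A$, and the second is analogous. By (6) and Lemma 7, the quantity $s$ of Lemma 8 for these marginals satisfies
$$\ln s=\operatorname{int}(L)-2\operatorname{ext}(L)+o(1)\ge\iota-2\operatorname{ext}(L)-o(1).$$
Suppose $\operatorname{ext}(L)\le\chi-\eta$. By (7), Lemma 8 applies for large $d$, and it gives $-\operatorname{ext}(L)\ge\chi-2\operatorname{ext}(L)-o(1)$. This contradicts the supposition.

Each of these leaves thus has measure at most $e^{-(\chi-\eta)d}$, so $2^\ell\ge\frac14e^{(\chi-\eta)d}$. Since
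$$\chi=\frac12\ln\Big(1+\frac{1-\beta^2}{(\rho-\beta)^2}\Big),$$
letting $\eta\downarrow0$ and $\rho\downarrow\alpha$ completes the proof. ∎

### 4.4 Deterministic filters

Choose $\rho$ so that $r=\Theta/2$ and $m=(a+b)/2$. Then $\alpha-\rho=\sin a\tan r>0$, and
$$\frac{1-\alpha\rho}{\alpha-\rho}=\cos a+\sin a\cot r=e^\iota.\tag{8}$$
The two bounds in Lemma 7 now coincide. Whichever answer a leaf gives, every typical rectangle $R$ inside it has $\operatorname{int}(R)\ge\iota-o(1)$. We first locate a moment shortly before this level is reached.

**Lemma 9.** *Fix $0<\eta<\iota/2$, and consider a deterministic filter of length $\ell\le\chi d/\ln2$. For large $d$ there are a depth $t\le\ell$, a typical rectangle $R=A\times B$ inside a node of depth $t$, and numbers $j_1,j_2$ such that, with $j=(j_1+j_2)/d$:*

1. *$\gamma(B|x)\le e^{-j_1}$ for all $x\in A$, and $\gamma(A|y)\le e^{-j_2}$ for all $y\in B$;*
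2. *$\operatorname{int}(R)\le j+o(1)$;*
3. *$\gamma(R)\ge2^{-t}e^{-\sqrt d}$;*
4. *$\iota-2\eta\le j\le\iota-\eta$.*

*Proof.* For each node $v$ and integers $0\le j_1,j_2<d^2$, define a *cell*
$$\{x\in A_v:\lfloor-\ln\gamma(B_v|x)\rfloor=j_1\}\times\{y\in B_v:\lfloor-\ln\gamma(A_v|y)\rfloor=j_2\},$$
with *label* $j_1+j_2$. Every cell satisfies property 1. On the cell, $J_v$ lies in $[j_1+j_2,\,j_1+j_2+2)$.

We use two estimates for $(X,Y)\sim\gamma$ at a fixed depth $t$. Both follow by conditioning on $Y$ and noting that the sets $A_v$ with $Y\in B_v$ are disjoint. Both also hold with the players exchanged.

- (i) The probability of reaching a node $v$ with $\gamma(A_v|Y)\le e^{-z}$ is at most $2^te^{-z}$.
- (ii) Choose at most $M$ disjoint subsets $A'$ of each $A_v$. The probability of landing in some $A'\times B_v$ with $\gamma(A'|Y)\le e^{-z}\gamma(A_v|Y)$ is at most $Me^{-z}$.

Call an event *negligible* if its probability is $e^{-\Omega(\sqrt d)}$. There are $O(d)$ depths, so we may take union bounds over them.

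By (i) with $z=d^2$, outside a negligible event the pair $(X,Y)$ lies in a cell at every depth. Next apply (i) at the root, and (ii) to the two children of each node, both with $z=\sqrt d$. Outside a negligible event, the first label is at most $2\sqrt d$, and successive labels increase by at most $\sqrt d+2$.

At depth $t$, let $W=J_R(X,Y)-J_v(X,Y)$, where $R$ and $v$ are the cell and the node containing the pair. Set $W=0$ if there is no such cell. Estimate (ii) with $M=d^2$ gives $\Pr[W>2z]\le2d^2e^{-z}$, so
$$\mathbb E(W-2\sqrt d)_+\le4d^2e^{-\sqrt d}.$$
Hence the union of the cells with $\mathbb E_RW>2\sqrt d+1$ is negligible. All other cells satisfy property 2.

There are at most $2^td^4$ cells at depth $t$, so the union of those violating property 3 is negligible. So is the union of the atypical cells.

It follows that some input has a sequence of cells, one at each depth, that are typical and satisfy properties 1–3, and along which $j$ starts at $o(1)$ and grows by at most $o(1)$ per step. The last cell lies in a leaf. By Lemma 7, (8) and property 2, it has $j\ge\iota-o(1)$. Some earlier cell therefore satisfies property 4. ∎

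*Proof of the lower bound in Theorem 2.* Fix $0<\eta<\iota/2$. Suppose that for arbitrarily large $d$ there is a deterministic filter with
$$\ell\ln2\le(\chi-3\eta)d.$$
Take $R$ and $t$ from Lemma 9.

*Re-pairing.* By Lemma 7 and properties 2 and 4, the precision of $\gamma_R$ is at most $e^{\iota-\eta+o(1)}/(1-\rho^2)$. By (8),
$$\Big(\frac{e^\iota}{1-\rho^2}+\kappa\Big)^{-1}=\alpha-\rho.$$
Theorem 4 therefore gives a coupling $Q$ for $\gamma_R$ with $\frac1d\mathbb E_Q\langle X,Y\rangle\ge\alpha+3c$, where $c>0$ does not depend on $d$. We have $\frac1d\langle x,y\rangle\le1+\tau$ everywhere on $R$, and $\frac1d\langle x,y\rangle\le\alpha+\tau$ for pairs that are not close. So for large $d$, the close pairs have $Q$-probability at least $2c$.

Intersect $R$ with the accepting leaves below its node. This gives at most $2^{\ell-t}$ disjoint acceptable rectangles $L_k$, which cover the close pairs in $R$. Let $w_k=Q(L_k)$, and keep only the indices with $w_k\ge c\,2^{t-\ell}$. Their weights sum to at least $c$. By property 3, each of them satisfies
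$$\tfrac1d\ln\big(w_k\gamma(R)\big)\ge-\chi+3\eta-o(1).\tag{9}$$

*The accepting leaves do not fit in $R$.* Let $\mu_k,\nu_k$ be the marginals of $Q$ conditioned on $L_k$. Since $Q$ has the marginals of $\gamma_R$, property 1 gives
$$\mu_k(x)\le\frac{\gamma(x)e^{-j_1}}{w_k\gamma(R)},\qquad\nu_k(y)\le\frac{\gamma(y)e^{-j_2}}{w_k\gamma(R)}.$$
By (6) and property 4, the corresponding quantity $s_k$ of Lemma 8 satisfies
$$\ln s_k\ge\iota-2\eta+\tfrac2d\ln\big(w_k\gamma(R)\big)-o(1).\tag{10}$$
By (9) and (7), this is at least $\ln(\sin m\sin r)+4\eta-o(1)$, so Lemma 8 applies. Using (10) and (7), and then (9) once, we obtain
$$\begin{aligned}\tfrac1d\ln\gamma(L_k)&\ge\chi-2\eta+\tfrac2d\ln\big(w_k\gamma(R)\big)-o(1)\\&\ge\eta+\tfrac1d\ln\big(w_k\gamma(R)\big)-o(1).\end{aligned}$$
The $L_k$ are disjoint subsets of $R$, so summing gives
$$\gamma(R)\ge\sum_k\gamma(L_k)\ge c\,e^{(\eta-o(1))d}\,\gamma(R).$$
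This is false for large $d$. As $\eta$ can be arbitrarily small and $\chi=\ln(1/\sin(\Theta/2))$, the theorem follows. ∎

## 5 Conclusion

For fixed thresholds, a dialogue saves only $o(d)$ bits over the best single message. This holds for deterministic filters and for both kinds of one-sided error. Allowing false positives, by contrast, can lower the rate by an unbounded factor as the thresholds approach 1.

Unlike the bounds of [18], ours are not uniform in the thresholds. In particular, the Gaussian reduction does not reach gaps of order $1/\sqrt d$ or smaller, and the effect of interaction there is not settled here. Our filters also use exponentially large codebooks, and it would be useful to approach the rate $\log_2\frac{1-\alpha\beta}{\alpha-\beta}$ in polynomial time.
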